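# Trend tests for extreme values under order-blind stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records of floods and heatwaves are often tested for a trend because a large event has just occurred, and the rule that prompts the test is rarely known. We bound the spurious evidence of trend that this timing can create. We assume that the observations are independent and identically distributed and that the rule is *order-blind*: apart from a fixed number of the latest observations, it uses the past only through its unordered values. Fixed thresholds, and thresholds estimated from a stationary model, are of this kind.

Order-blind rules can reduce the coverage of a standard return-level interval to zero. In contrast, a permutation test with level $\alpha$ over each block of a geometric grid of sample sizes has size $O\{\alpha\log(1/\alpha)\}$ at the stopping time. This holds in finite samples, for every distribution and with no limit on the waiting time, and the order is attained. For the Mann–Kendall test, and for likelihood tests of a linear trend in the location of a generalised extreme value distribution with shape above $-1/2$, we identify the worst case. As the minimum record length and then the critical value $z$ tend to infinity, the largest possible one-sided size is asymptotic to $(\sqrt3/\pi)e^{-z^2/2}\log z$.

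Keywords: Extreme value theory, permutation tests, stopping rules, trend detection

## 1 Introduction

After a severe flood, those responsible for protection want to know how large the design event should now be, and whether floods are getting worse. The second question is also central to the attribution of extreme weather to climate change. Both are usually answered from a record that ends with the event which prompted them, so the length of the record depends on its contents.

The standard model for annual maxima $X_1,X_2,\dots$ is the generalised extreme value (GEV) distribution,
$$G(x)=\exp\left[-\{1+\xi(x-\mu)/\sigma\}_+^{-1/\xi}\right],$$
whose $1-1/y$ quantile is the $y$-year return level $x_y$. Barlow, Sherlock and Tawn (2020) studied the estimation of $x_y$ when the sample size $N$ is set by one of two rules.

1. **Fixed threshold.** The analysis takes place in the first year with $X_n>c$.
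2. **Variable threshold.** It takes place in the first year in which $X_n$ exceeds a return level estimated from $X_1,\dots,X_{n-1}$.

They found substantial bias and proposed conditional likelihoods to reduce it. They stressed that the real rule is unwritten, and that it may involve several sites, several bad years or a second exceedance. They also raised the concern that timing could create an apparent trend. For the river Lune their fitted slope rose after the floods of 1995 and 2015, although they judged the effect of stopping to be slight. Their theory does not cover trends.

The concern cannot be met just by removing the last observation. Suppose that an analysis is requested when a running average first climbs back to a reference value. The average was below that value throughout the wait, so the whole record tends to rise. If the wait is unlimited, one might fear that a suitable rule could make any trend test reject.

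We show that this cannot happen for a large class of rules. The two threshold rules and the running-average rule share one property: each year's alarm is unaffected by rearranging the earlier years. We call such rules *order-blind*. For independent and identically distributed (iid) data, Theorem 1 bounds the size of permutation tests under all order-blind rules at once, provided that the level of the test is controlled over short ranges of sample sizes. Theorem 2 gives the exact asymptotic worst case for the usual tests of linear trend. Neither result requires the analyst to know the rule.

That optional stopping can force a significant result is classical (Anscombe, 1954). Protecting a standardised sum against every rule requires critical values that grow like $(2\log\log n)^{1/2}$ (Robbins, 1970), and Duchi and Haque (2024) prove corresponding lower bounds for general estimation problems. Vovk (2021) and Ramdas et al. (2022) construct special tests of exchangeability that can be monitored continuously. In extreme value analysis, Belzile and Davison (2022) include a threshold rule in higher-order likelihood inference, and Miralles and Davison (2023) examine timing and spatial selection in event attribution. Their corrections use a specified rule. We know of no earlier bound for ordinary trend tests that is uniform over order-blind rules and free of a time horizon.

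Our proof of Theorem 1 rests on a variance inequality of Hoeffding (1948); see also Dembo, Kagan and Shepp (2001). It plays the part that the spectral gap plays in the hitting bound for expander walks of Ajtai, Komlós and Szemerédi (1987).

In §2 we define order-blind rules and give the finite-sample results. In §3 we find the worst case for standard tests and apply it to the GEV model. Limitations are discussed in §4, and the proofs are in the Appendix.

## 2 Testing for trend under stopping rules

### 2.1 Introduction

Throughout, $X_1,X_2,\dots$ are iid. This is the null hypothesis of no change. Each $X_i$ may be a vector containing the flows at many dependent sites, the damage caused, and any independent randomness that enters that year's decision. The analyst need not observe all of it.

Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Let $\mathcal G_n$ consist of the events, depending on the whole sequence, that are unchanged by permuting $X_1,\dots,X_n$. The $\mathcal G_n$ decrease with $n$, and given $\mathcal G_n$ the first $n$ observations are in uniformly random order. We write $\phi$ and $\bar\Phi$ for the standard normal density and survivor function.

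**Definition 1.** Fix a number $n_0\ge1$ of historical observations and a memory $h\ge1$. An *order-blind alarm system* is a sequence of events
$$H_n\in\mathcal G_n\cap\mathcal F_{n+h},\qquad n\ge n_0,$$
where $H_n$ means that an alarm sounds in year $n+h$. Let $M_1<M_2<\cdots$ be the indices $n$ for which $H_n$ occurs. The associated *order-blind stopping rule* is $N=M_1+h$, with $N=\infty$ if there is no alarm.

Thus an alarm may depend in any way on the calendar year, the latest $h$ observations and the empirical distribution of the earlier ones. Both rules of §1 have $h=1$. So do rules with scheduled changes of threshold, and rules based on simultaneous exceedances at several sites. A rule triggered by three wet years in a row has $h=3$. The system may even be designed with knowledge of the true distribution. A rule that monitors a fitted trend is not order-blind.

### 2.2 Foregone conclusions

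Two consequences of classical zero–one laws show what is at stake.

First, order-blindness gives no protection to return levels. Suppose that the studentised error $Z_n$ of a return-level estimator is symmetric in $X_1,\dots,X_n$ and asymptotically standard normal. The event that $Z_n>z$ infinitely often has probability at least $\bar\Phi(z)$, and hence probability one by the Hewitt–Savage law. The rule that waits for $Z_n>z$ is therefore finite and order-blind, and the interval of $\pm z$ standard errors never covers at that time.

Second, an unrestricted rule can force a trend. For the statistics $T_n$ of §3, $\limsup T_n$ is almost surely equal to a tail variable, so the same argument gives $\limsup T_n=\infty$. Waiting for $T_n>z$ then gives size one for every $z$.

### 2.3 General permutation tests

Let $A_n$ be the event that we declare a trend after an alarm with index $n$. Controlling each $\mathbb P(A_n)$ separately is not enough. For continuous real data, take $H_n=\{\max_{i\le n}X_i>c\}$ and let $A_n$ be the event that $X_n$ is the largest value so far. Then $\mathbb P(A_n)=1/n$, yet for high $c$ the test almost always rejects at the first alarm. We therefore control the level over blocks of sample sizes.

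Fix $0<\varepsilon<1$ and integers $n_0=t_0<t_1<\cdots$ with
$$t_j+h-1\le(1-\varepsilon)t_{j+1}.\tag{2.1}$$
Block $j$ is the set of integers in $[t_j,t_{j+1})$. The tests have *block level* $\alpha$ if, for every $j$ and every $\ell$ in block $j$,
$$\mathbb P\Big(\bigcup_{n=t_j}^{\ell}A_n\,\Big|\,\mathcal G_\ell\Big)\le\alpha\quad\text{almost surely.}\tag{2.2}$$
There are infinitely many blocks, and each is allowed the full error $\alpha$.

**Theorem 1.** *Let the observations be iid, and let the tests have block level $\alpha\in(0,1)$ on a grid satisfying (2.1). For every order-blind alarm system with memory $h$ and every $r\ge1$,*
$$\mathbb P\big(A_n\text{ occurs for some }n\in\{M_1,\dots,M_r\}\big)\le\alpha\Big\{2+\Big(4+\frac2\varepsilon\Big)\log\frac{2^{r-1}}{\alpha}\Big\}.$$

The proof is in Appendix A.2. Conditionally on an alarm somewhere in a block, the chance of a false trend at an alarm in that block is at most $\alpha$. Moreover, the probability that no alarm has yet sounded falls exponentially in the expected number of blocks with an alarm. The rule therefore has only about $\log(1/\alpha)$ effective opportunities, however long it waits.

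Any permutation test can be brought within Theorem 1 by shortening the record slightly. The site to be tested may also be selected by the alarm.

**Corollary 1.** *Consider iid data from finitely many sites and an order-blind rule with $h=1$. Suppose that an alarm $H_n$ names a site in a $\mathcal G_n$-measurable way. Let $t_{j+1}=\lceil t_j/(1-\varepsilon)\rceil$. When $t_j\le N-1<t_{j+1}$, apply a prespecified level-$\alpha$ permutation test to the first $t_j$ observations at the named site. Then the probability of declaring a trend is at most $\alpha\{2+(4+2/\varepsilon)\log(1/\alpha)\}$.*

This test uses more than $(1-\varepsilon)(N-1)$ observations. Its statistic is arbitrary; it could be the GEV likelihood ratio for a fixed temperature covariate. The bound involves neither the number of sites nor their dependence.

The logarithm cannot be removed, even for a familiar rule.

**Proposition 1.** *Let the data be iid and continuous, and let $N$ be the first year after $n_0$ that sets a record high. Let $t_j=2^jn_0$ and $\alpha=2^{-k}$, where $2^k$ divides $n_0!$. There are rank tests of block level $\alpha$ whose size at the first alarm is $\alpha\{1+\tfrac12\log_2(1/\alpha)\}$.*

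### 2.4 The Mann–Kendall test

For this test (Mann, 1945) no rounding of the sample size is needed. Let $Y_i$ be a fixed real component of $X_i$ with a continuous distribution, and put
$$K_n=\sum_{i<j\le n}\operatorname{sign}(Y_j-Y_i),\qquad\sigma_n^2=\frac{n(n-1)(2n+5)}{18}.$$

**Corollary 2.** *For iid data, $n_0\ge3$, $z>0$ and every order-blind alarm system with $h=1$,*
$$\mathbb P\big(K_n>z\sigma_n\text{ for some }n\in\{M_1,\dots,M_r\}\big)\le\tfrac43\big\{2+(z+3)(z^2+2r-2)\big\}e^{-z^2/2}.$$

The same bound holds for the lower tail. Here the triggering year is omitted. Including it costs at most $3/\sqrt{n_0}$ in the critical value, because $|K_{n+1}-K_n|\le n$ and $\sigma_n^2\ge n^3/9$.

So the stopped statistic keeps the Gaussian tail exponent $z^2/2$. In particular its bias at the first alarm, measured in standard errors, is bounded by a universal constant. By §2.2 there is no such bound for return levels.

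## 3 The worst case for standard trend tests

### 3.1 Exact asymptotic size

Call $T_n$ a *linear trend statistic* if, for some function $\psi$ with $\mathbb E\psi(X_1)=0$ and $\mathbb E\psi(X_1)^2=1$,
$$T_n=\{1+o(1)\}L_n+o(1)\ \text{ almost surely},\qquad L_n=\frac{\sqrt3}{n^{3/2}}\sum_{i=1}^n(2i-n-1)\psi(X_i).\tag{3.1}$$
We apply the test to the whole record, including the trigger. For a fixed distribution and memory $h$, its worst-case size is
$$S_{n_0}(z)=\sup_N\mathbb P(N<\infty,\ T_N>z),$$
where the supremum is over all order-blind rules with $n_0$ historical observations.

**Theorem 2.** *Let the observations be iid, let $T_n$ satisfy (3.1), and fix $h\ge1$. As $z\to\infty$, both $\liminf_{n_0\to\infty}S_{n_0}(z)$ and $\limsup_{n_0\to\infty}S_{n_0}(z)$ are asymptotic to*
$$\frac{\sqrt3}{\pi}\,e^{-z^2/2}\log z.$$
*This rate is attained by the rule*
$$N=\inf\Big\{n\ge n_0+h:\ \sum_{i=1}^n\psi(X_i)\ge0\Big\}.\tag{3.2}$$
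*Moreover, for every $z>0$, $\liminf_{n_0\to\infty}S_{n_0}(z)\ge\tfrac12\bar\Phi(z)+\sqrt3\,\phi(0)\phi(z)$.*

The proof is in Appendix B. In terms of the nominal level $\alpha=\bar\Phi(z)$, the worst-case size is asymptotic to
$$\sqrt{3/\pi}\;\alpha\,\sqrt{\log(1/\alpha)}\;\log\log(1/\alpha).$$
The increase in critical value that restores the nominal size is asymptotic to $(\log z)/z$, and so tends to zero.

Rule (3.2) is the running-average rule of §1. Asymptotically, access to the entire empirical distribution allows nothing worse. The factor $\log z$ arises as follows. A record with $T_n\approx z$ has an unusually low running average from about year $n/z^2$ onwards. It therefore escapes the alarm over a period of length $2\log z$ in logarithmic time, during which ordinary records are stopped.

### 3.2 Application to GEV observations

**Proposition 2.** *For iid data, each of the following is a linear trend statistic.*

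1. *The Mann–Kendall statistic $K_n/\sigma_n$, for a continuous variable.*
2. *The least-squares $t$-statistic for a slope in time, for a variable with finite positive variance.*
3. *The Wald statistic and the signed root likelihood ratio statistic for a linear trend in $\mu$, for a GEV variable with $\xi>-1/2$ and all parameters unknown. The estimates are the local likelihood maximisers near the true parameter, which almost surely exist for all large $n$.*

The third case is the trend model that Barlow et al. (2020) fitted to the Lune. All three tests therefore share the worst-case asymptotics of Theorem 2.

### 3.3 Use in practice

To use these results the statistician must accept that the alarms were order-blind, with memory at most $h$, and that the analysis followed one of the first $r$ of them. For the Lune, Barlow et al. (2020) note that a variable-threshold rule would have been triggered in 1995, which suggests $r=2$. No threshold or return period has to be chosen.

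Some allowance for timing is needed. By the last part of Theorem 2, a one-sided test at the nominal 2.5% level can have limiting size above 5.2%. In the other direction, Corollary 2 with $r=1$ shows that the critical value 4.25 gives the Mann–Kendall test size below 2.5%, for every record length and every order-blind rule with $h=1$. This value is conservative, since we have not optimised the constants.

## 4 Discussion

The two questions asked after a flood respond differently to the timing of the analysis. An agency that monitors a stationary model can be led with certainty to an overestimated return level. If nothing is changing, the same monitoring has only a limited ability to produce a significant trend, and the limit does not depend on how long the monitoring continues.

Our results concern the null hypothesis of iid data. They do not give confidence intervals for a non-zero slope, and they do not allow dependence between years. Theorem 2 treats the first alarm at a prespecified series and is sharp only for large $z$. At conventional significance levels we have upper and lower bounds, but the exact worst case remains open.

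## References

Ajtai, M., Komlós, J. and Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proc. 19th ACM Symposium on Theory of Computing*, 132–140.

Anscombe, F. J. (1954). Fixed-sample-size analysis of sequential observations. *Biometrics*, 10, 89–100.

Barlow, A. M., Sherlock, C. and Tawn, J. (2020). Inference for extreme values under threshold-based stopping rules. *J. R. Stat. Soc. C*, 69, 765–789. arXiv:1901.03151.

Belzile, L. R. and Davison, A. C. (2022). Improved inference on risk measures for univariate extremes. *Ann. Appl. Stat.*, 16, 1524–1549.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Bücher, A. and Segers, J. (2017). On the maximum likelihood estimator for the generalized extreme-value distribution. *Extremes*, 20, 839–872.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7, 343–350.

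Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

Durbin, J. (1985). The first-passage density of a continuous Gaussian process to a general boundary. *J. Appl. Probab.*, 22, 99–122.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 293–325.

Mann, H. B. (1945). Nonparametric tests against trend. *Econometrica*, 13, 245–259.

Miralles, O. and Davison, A. C. (2023). Timing and spatial selection bias in rapid extreme event attribution. *Weather and Climate Extremes*, 41, 100584.

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. M. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 141, 83–109.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41, 1397–1409.

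Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, 72, 67–90.

Vovk, V. (2021). Testing randomness online. *Statist. Sci.*, 36, 595–611.

## Appendix

## A Proof of results from §2

### A.1 The wait for an alarm

Let $E_j$ be the union of the $H_n$ over block $j$, so that $E_j\in\mathcal G_{t_j}$. Define
$$p_j=\mathbb P(E_j),\qquad\lambda_j=\sum_{i<j}p_i,\qquad\Gamma_j=2^{-\#\{i<j:\ E_i\text{ occurs}\}},$$
$$\gamma_j=\mathbb E(\Gamma_j\mid\mathcal G_{t_j}),\qquad u_j=\mathbb E\gamma_j,\qquad v_j=\mathbb E\gamma_j^2.$$
Then $u_0=v_0=1$ and $0<u_j^2\le v_j\le u_j\le1$. Conditioning on $\mathcal G_n$ averages over permutations of the first $n$ observations, so both $\Gamma_j$ and $\gamma_j$ are $\mathcal F_{t_j+h-1}$-measurable. Put $\kappa=4+2/\varepsilon$.

**Lemma 1.** *For all $j\ge0$, $\ \varepsilon\operatorname{Var}\gamma_j\le v_j-v_{j+1}$ and $u_j\le e^{-\lambda_j/\kappa}$.*

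*Proof.* If $f\in L^2(\mathcal F_m)$ and $m\le n$, then
$$\operatorname{Var}\mathbb E(f\mid\mathcal G_n)\le(m/n)\operatorname{Var}f.\tag{A.1}$$
This is Hoeffding's (1948) variance bound for a $U$-statistic. To see it, first symmetrise $f$ in its $m$ arguments, which does not increase its variance. Averaging over permutations of $n$ observations then multiplies the squared norm of the order-$k$ part of its orthogonal decomposition by $\binom mk/\binom nk\le m/n$, for each $k\ge1$.

Since $\Gamma_{j+1}\le\Gamma_j$, we have $0\le\gamma_{j+1}\le\mathbb E(\gamma_j\mid\mathcal G_{t_{j+1}})$. By (A.1) and (2.1),
$$v_{j+1}\le u_j^2+(1-\varepsilon)\operatorname{Var}\gamma_j=v_j-\varepsilon\operatorname{Var}\gamma_j,$$
which is the first claim.

Next, because $E_j\in\mathcal G_{t_j}$,
$$\mathbb E(\gamma_j1_{E_j})=\mathbb E(\Gamma_j1_{E_j})=2(u_j-u_{j+1}).$$
Let $c=u_j/v_j$, so that $c\le1/u_j$ and $\mathbb E(1-c\gamma_j)^2=\operatorname{Var}(\gamma_j)/v_j$. Integrating the inequality $1\le(1-c\gamma_j)^2+2c\gamma_j$ over $E_j$ gives
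$$p_j\le\frac{v_j-v_{j+1}}{\varepsilon v_j}+4\,\frac{u_j-u_{j+1}}{u_j}\le\frac1\varepsilon\log\frac{v_j}{v_{j+1}}+4\log\frac{u_j}{u_{j+1}}.$$
Summing, and using $v_j\ge u_j^2$, we obtain $\lambda_j\le\kappa\log(1/u_j)$. ∎

### A.2 Proof of Theorem 1

For $\ell$ in block $j$, let $E_{j,\ell}$ be the event that $\ell$ is the *last* index in the block for which $H_\ell$ occurs. These events partition $E_j$. Each involves only the $H_n$ with $n\ge\ell$, so $E_{j,\ell}\in\mathcal G_\ell$. By (2.2),
$$\mathbb P(H_n\cap A_n\text{ occurs for some }n\text{ in block }j)\le\sum_\ell\mathbb P\Big(E_{j,\ell}\cap\bigcup_{n=t_j}^{\ell}A_n\Big)\le\alpha p_j.$$

Let $x=\kappa\log(2^{r-1}/\alpha)$, and let $J\le\infty$ be the first index with $\lambda_J>x$. The blocks $j<J$ contribute at most $\alpha(x+1)$. If $J<\infty$ and one of the first $r$ alarm indices is at least $t_J$, then $\Gamma_J\ge2^{1-r}$. By Markov's inequality and Lemma 1, this has probability at most $2^{r-1}e^{-x/\kappa}=\alpha$. The total is at most $\alpha(x+2)$. ∎

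### A.3 Proof of Corollaries 1 and 2

For Corollary 1, the site named by the first alarm in block $j$ is $\mathcal G_{t_j}$-measurable; take a fixed site if the block has no alarm. For every $n$ in the block, let $A_n$ be the event that the test on the first $t_j$ observations at this site rejects. Its conditional probability given $\mathcal G_{t_j}$ is at most $\alpha$. As $\mathcal G_\ell\subset\mathcal G_{t_j}$, (2.2) holds, and Theorem 1 applies with $r=1$.

For Corollary 2, the increments $K_j-K_{j-1}$ are functions of the sequential ranks. They are therefore independent, and uniform on $\{1-j,3-j,\dots,j-1\}$. Their moment generating functions satisfy
$$\frac{\sinh(j\theta)}{j\sinh\theta}\le\exp\{\theta^2(j^2-1)/6\},$$
because $\log(\sinh x/x)-x^2/6$ decreases on $(0,\infty)$. Hence $\exp(\theta K_n-\theta^2\sigma_n^2/2)$ is a supermartingale for the filtration of the ranks.

Take $\varepsilon=1/(z+1)$ and $t_{j+1}=\lceil(1+1/z)t_j\rceil$. Let $a$ and $b$ be the first and last indices of a block. Since $\sigma_n^2/n^3$ decreases for $n\ge3$, we have $\log(\sigma_b/\sigma_a)\le3/(2z)$. With $\theta=2z/(\sigma_a+\sigma_b)$, every $n$ in the block satisfies
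$$|\theta\sigma_n-z|\le z\tanh\{\tfrac12\log(\sigma_b/\sigma_a)\}\le\tfrac34.$$
If $K_n>z\sigma_n$, the supermartingale therefore exceeds $\exp(z^2/2-9/32)$. By the maximal inequality, the probability that this happens in the block is at most $\alpha=\tfrac43e^{-z^2/2}$.

The ranks of $Y_1,\dots,Y_\ell$ are independent of $\mathcal G_\ell$, so (2.2) holds. If $\alpha\ge1$ the claim is trivial. Otherwise apply Theorem 1, noting that $\kappa=2z+6$ and $\log(2^{r-1}/\alpha)\le z^2/2+r-1$. ∎

### A.4 Proof of Proposition 1

Let $C_j$ be the event that no record occurs in $(n_0,t_j]$. It has probability $2^{-j}$. By the divisibility assumption there is an event $D_j$, determined by the ranks of the first $n_0$ observations, with probability $\min(1,2^j\alpha)$. Put $A_n=C_j\cap D_j$ for all $n$ in block $j$.

Sequential ranks are independent, so $A_n$ has probability $\min(2^{-j},\alpha)$. It is independent of $\mathcal G_{t_j}$, which gives (2.2). It is also independent of the event that a record occurs in $(t_j,t_{j+1}]$, which has probability $\tfrac12$. The size is therefore $\tfrac12\sum_{j\ge0}\min(2^{-j},\alpha)=\alpha(1+k/2)$. ∎

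## B Proof of results from §3

In B.1–B.3, $C$ denotes an absolute constant that may change from line to line.

### B.1 A Brownian stopping problem

For a continuous path $B$ with $B_0=0$, define
$$I_t=tB_t-2\int_0^tB_u\,du,\qquad\mathcal L_t=\sqrt3\,t^{-3/2}I_t.$$
Adding a linear function $ct$ to $B$ changes neither. If $B$ linearly interpolates the values $\ell^{-1/2}\sum_{i\le n}\psi(X_i)$ at the times $n/\ell$, summation by parts gives $\mathcal L_{n/\ell}=L_n$.

Fix $\tfrac12\le a\le1$ and $0\le m<a$, and put
$$Q=(a-m)(B_a+B_m)-2\int_m^aB_u\,du.$$
This is the part of the trend statistic that depends on the ordering within $(m,a)$. We assume the following.

* **(i)** $B$ is a Brownian motion, or a standard Brownian bridge, on $[0,1]$ relative to a filtration $(\mathcal H_t)$. Also $\tau\in[a,1]$ is a stopping time and $\Gamma\in[0,1]$ is $\mathcal H_m$-measurable.
* **(ii)** $Q$ is independent of $\big(\Gamma,\tau,(B_t)_{t\notin(m,a)}\big)$.

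**Lemma 2.** *Assume (i) and (ii).*

*(a) If $B$ is a Brownian motion and $m=0$, then for all $z>0$,*
$$\mathbb P(\mathcal L_\tau\ge z)\le\bar\Phi(z)+\sqrt3\,\phi(0)\phi(z)\,a^{-3/2}\log(1/a).$$

*(b) If $B$ is a bridge, $z$ exceeds an absolute constant and $m\le z^{-2}$, then*
$$\mathbb E\big(\Gamma1\{\mathcal L_\tau\ge z\}\big)\le C\phi(z)(\mathbb E\Gamma)^{1/4}.$$

*Proof.* To compute Gaussian laws, write $B_t=W_t$ or $B_t=W_t-tW_1$ for a Brownian motion $W$. Then
$$I_t=\int_0^t(2u-t)\,dW_u,\qquad Q=\int_m^a(2u-a-m)\,dW_u.$$
For $t\ge a$ it follows that $\operatorname{Var}I_t=t^3/3$ and $\operatorname{Var}Q=\operatorname{Cov}(Q,I_t)=s^2$, where $s^2=(a-m)^3/3$. The pair $(Q,I_t)$ is independent of $B_t$.

The process $D_t=I_t-Q$, $t\ge a$, depends only on $B$ outside $(m,a)$. Put
$$l(t)=zt^{3/2}/\sqrt3,\qquad x_t=\{l(t)-D_t\}/s.$$
By (ii),
$$\mathbb E\big(\Gamma1\{\mathcal L_\tau\ge z\}\big)=\mathbb E\{\Gamma\bar\Phi(x_\tau)\}.$$
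By (i), $dD_t=t\,dw_t-R_t\,dt$ for an $(\mathcal H_t)$-Brownian motion $w$. Here $R_t=B_t$ for Brownian motion and $R_t=B_t/(1-t)$ for the bridge. Itô's formula shows that $\bar\Phi(x_t)$ is a martingale plus the time integral of
$$\frac{\phi(x_t)}s\Big\{-l'(t)-R_t+\frac{t^2x_t}{2s}\Big\}.\tag{B.1}$$

The first factor in (B.1) is the density of $Q$ at $l(t)-D_t$. Taking an expectation with this factor therefore amounts to conditioning on $I_t=l(t)$, under which $sx_t=Q$, and multiplying by the density $\sqrt3\,t^{-3/2}\phi(z)$ of $I_t$ at $l(t)$. Since $l'(t)=3l(t)/(2t)$, the expression in braces then equals
$$V_t=-R_t+\frac{t^2}{2s^2}\Big(Q-\frac{3s^2}{t^3}I_t\Big).$$
This variable is centred Gaussian and independent of $I_t$, with
$$\operatorname{Var}V_t=\operatorname{Var}R_t+\frac{3t}4\Big\{\frac{t^3}{(a-m)^3}-1\Big\}.$$
Replacing (B.1) by its positive part and integrating up to time 1, we obtain
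$$\mathbb E\big(\Gamma1\{\mathcal L_\tau\ge z\}\big)\le\mathbb E\big(\Gamma1\{\mathcal L_a\ge z\}\big)+\sqrt3\,\phi(z)\int_a^1t^{-3/2}\,\mathbb E(\Gamma V_t^+\mid\mathcal L_t=z)\,dt.\tag{B.2}$$

For (a), take $\Gamma=1$. Then $\operatorname{Var}V_t\le ta^{-3}$, so $\mathbb EV_t^+\le\phi(0)\,t^{1/2}a^{-3/2}$, and (B.2) gives the claim.

For (b), we have $\operatorname{Var}V_t\le C/(1-t)$. Given $\mathcal H_m$, the variable $\mathcal L_t$ is $N(\zeta,1-\nu)$, where $\zeta\sim N(0,\nu)$. The integrand $f(u)=\sqrt3\,t^{-3/2}(2u-t)1\{u\le t\}$ of $\mathcal L_t$ is bounded and has integral zero. Projecting onto $(W_u)_{u\le m}$ and $W_1$ gives
$$\nu\le\int_0^mf^2+\frac1{1-m}\Big(\int_0^mf\Big)^2\le Cm\le Cz^{-2}.$$
Hence $\mathbb Ee^{2z\zeta}\le C$. For large $z$, the conditional density of $\mathcal L_t$ at $z$ given $\mathcal H_m$ is at most $C\phi(z)e^{z\zeta}$. By Chernoff's bound, so is $\mathbb P(\mathcal L_t\ge z\mid\mathcal H_m)$. The Cauchy–Schwarz inequality now gives
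$$\mathbb E(\Gamma\mid\mathcal L_t=z)\le C(\mathbb E\Gamma)^{1/2},\qquad\mathbb E\big(\Gamma1\{\mathcal L_a\ge z\}\big)\le C\phi(z)(\mathbb E\Gamma)^{1/2}.$$
A second application gives $\mathbb E(\Gamma V_t^+\mid\mathcal L_t=z)\le C(\mathbb E\Gamma)^{1/4}(1-t)^{-1/2}$. This is integrable in $t$, so (b) follows from (B.2). ∎

### B.2 Transfer to finite samples

**Lemma 3.** *Fix $z$ and $h$. Let $\ell\to\infty$, with integers $m_\ell<a_\ell\le\ell$ such that $m_\ell/\ell\to m$ and $a_\ell/\ell\to a$, where $m$, $a$ and $z$ are as in the corresponding part of Lemma 2. Suppose that either*

*(a) the observations are iid; or*

*(b) $X_1,\dots,X_\ell$ is a uniformly random ordering of a fixed sample whose $\psi$-values have mean $o(1)$, mean square $1+o(1)$ and largest modulus $o(\ell^{1/2})$.*

*Let $\Gamma\in[0,1]$ be determined by the first $m_\ell$ observations. Let $\tau\in\{a_\ell,\dots,\ell\}$ be unchanged by permuting positions $m_\ell+1,\dots,a_\ell$, and let $\{\tau\le k\}$ be determined by the first $k+h$ observations whenever $k+h\le\ell$. Then the corresponding bound of Lemma 2 holds for $L_\tau$, with an added term $o(1)$.*

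*Proof.* Let $B^\ell$ be the interpolated partial-sum process of B.1, with the $\psi$-values centred at their sample mean in case (b). It converges in law to Brownian motion in case (a), by Donsker's theorem. In case (b) it converges to the bridge, by the invariance principle for sampling without replacement (Billingsley, 1968, Theorem 24.1), which holds under the conditions in (b). Pass to any subsequence along which $(B^\ell,\tau/\ell,\Gamma)$ converges in law. We check (i) and (ii) for the limit.

Over any fixed positive fraction of the positions, the $\psi$-values satisfy the conditions in (b) in probability. In case (a) this follows from the finite second moment. In case (b) it follows from Chebyshev's inequality, since $\ell^{-2}\sum_i\psi(X_i)^4\to0$. The two invariance principles may therefore be applied conditionally.

First condition on the first $\lfloor\ell t\rfloor$ observations, where $m<t<1$. This determines $\Gamma$, the path so far and, for large $\ell$, $\min(\tau/\ell,t')$ for any fixed $t'<t$. The remaining observations are iid in case (a) and uniformly ordered in case (b). So in the limit, given these quantities, the path continues as a Brownian motion from $B_t$, or as a bridge from $B_t$ to 0. This gives (i) for the right-continuous filtration generated by $B$, by $\min(\tau,t)$ and, from time $m$, by $\Gamma$.

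Next condition on everything except the ordering of positions $m_\ell+1,\dots,a_\ell$. This determines $\Gamma$, $\tau$ and the path outside that interval. Within the interval, the deviation of the path from its chord converges conditionally to a Brownian bridge whose law does not depend on the conditioning. As $Q$ is a function of that deviation, (ii) holds.

Finally, $\Gamma1\{\mathcal L_\tau\ge z\}$ is a bounded upper semicontinuous function of $(B,\tau,\Gamma)$. The portmanteau theorem and Lemma 2 complete the proof. ∎

The sequences in Lemma 3 are arbitrary. By taking subsequences, its error terms are therefore uniform over the rules, blocks and samples considered below.

### B.3 Proof of Theorem 2: upper bound

Almost surely $L_{n+h}-L_n\to0$. By (3.1), outside an event whose probability tends to zero as $n_0\to\infty$, the inequality $T_{n+h}>z$ implies $L_n>z-z^{-2}$ for all $n\ge n_0$. Replacing $z$ by $z-z^{-2}$ does not alter the claimed asymptotics. It is therefore enough to bound $\mathbb P(M_1<\infty,\ L_{M_1}>z)$.

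By the strong law and the finite second moment, we can choose $\delta=\delta(n_0)\to0$ so that the following event $\Omega$ has probability tending to one: for all $\ell\ge n_0$,
$$\Big|\frac1\ell\sum_{i\le\ell}\psi(X_i)\Big|\le\delta,\qquad\Big|\frac1\ell\sum_{i\le\ell}\psi(X_i)^2-1\Big|\le\delta,\qquad\max_{i\le\ell}|\psi(X_i)|\le\delta\sqrt\ell.\tag{B.3}$$

Take $t_j=2^jn_0$ with $n_0\ge2h$. Then (2.1) holds with $\varepsilon=\tfrac14$, and $\kappa=12$. We use the notation of Appendix A and put
$$\pi_j=\mathbb P\big(\{t_j\le M_1<t_{j+1},\ L_{M_1}>z\}\cap\Omega\big).$$
Fix a large $z$. Terms $o(1)$ refer to $n_0\to\infty$ and are uniform in $j$ and in the rule. We bound $\pi_j$ in two ways.

*A bound with the exact constant.* Split block $j$ into $q=\lceil\sqrt z\rceil$ pieces whose end points have ratio $2^{1/q}+o(1)$. In each piece let $\tau$ be the first alarm index, or the right end point if there is none. By order-blindness, Lemma 3(a) applies with $m_\ell=0$. If $M_1$ lies in the piece then $M_1=\tau$. Hence
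$$\pi_j\le a_z+o(1),\qquad a_z=q\bar\Phi(z)+2^{3/(2q)}\sqrt3\,\phi(0)\phi(z)\log2.\tag{B.4}$$
As $z\to\infty$, $a_z\sim\sqrt3\,\phi(0)\phi(z)\log2$.

*A bound that can be summed.* Let $d=\lceil2\log_2z\rceil$ and $i=j-d$. For $i\ge0$ put $e_i=\sqrt{v_i}-\sqrt{v_{i+1}}$. For $i<0$ put $\Gamma_i=\gamma_i=u_i=v_i=1$ and $\lambda_i=e_i=0$. Then $\sum_ie_i\le1$, and Lemma 1 gives
$$\operatorname{Var}\gamma_i\le8\sqrt{v_i}\,e_i\le8\sqrt{u_i}\,e_i.$$

If $M_1$ is in block $j$, then $\Gamma_i=1$ and $M_1$ equals the first alarm index $\tau$ in that block. Condition on $\mathcal G_\ell$, on the part of $E_{j,\ell}$ where (B.3) holds for this $\ell$. Lemma 3(b) applies with $\Gamma=\Gamma_i$, $a_\ell=t_j$ and $m_\ell=t_i+h-1$, or $m_\ell=0$ if $i<0$, because $t_i/t_j\le z^{-2}$. Summing over $\ell$ and using Hölder's inequality,
$$\begin{aligned}\pi_j&\le C\phi(z)\sum_\ell\mathbb E\big\{1_{E_{j,\ell}}\,\mathbb E(\Gamma_i\mid\mathcal G_\ell)^{1/4}\big\}+o(1)p_j\\&\le C\phi(z)\,p_j^{3/4}\{\mathbb E(\Gamma_i1_{E_j})\}^{1/4}+o(1)p_j.\end{aligned}$$
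Now
$$\mathbb E(\Gamma_i1_{E_j})=\mathbb E(\gamma_i1_{E_j})\le u_ip_j+(p_j\operatorname{Var}\gamma_i)^{1/2},$$
so
$$p_j^{3/4}\{\mathbb E(\Gamma_i1_{E_j})\}^{1/4}\le u_i^{1/4}p_j+C\big(u_i^{1/14}p_j\big)^{7/8}e_i^{1/8}\le C\big(u_i^{1/14}p_j+e_i\big).$$
With $c=1/336$, Lemma 1 gives
$$\pi_j\le C\phi(z)\big\{e^{-2c\lambda_{j-d}}p_j+e_{j-d}\big\}+o(1)p_j.\tag{B.5}$$

*Summation.* Fix $x>0$. By Lemma 1, the blocks with $\lambda_j>x$ contain $M_1$ with total probability at most $e^{-x/12}$. Over the other blocks, the terms $o(1)p_j$ sum to at most $o(1)(x+1)$. Put $y=c^{-1}\log d$ and divide these blocks into three groups.

1. Blocks with $\lambda_j\le y$ have $\sum p_j\le y+1$. By (B.5) they contribute at most $C\phi(z)\log d+o(1)$.
2. At most $d$ blocks have $\lambda_{j-d}\le y<\lambda_j$. By (B.4) they contribute at most $da_z+o(1)$.
3. The rest have $\lambda_{j-d}>y$. Since also $\lambda_{j-d}\ge\lambda_{j+1}-d-1$, the sum of $e^{-2c\lambda_{j-d}}p_j$ over this group is at most
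$$\frac1d\sum_jp_j\,e^{-c(\lambda_{j+1}-d-1)_+}\le\frac1d\int_0^\infty e^{-c(\lambda-d-1)_+}\,d\lambda\le C.$$
By (B.5) they contribute at most $C\phi(z)+o(1)$.

Letting $n_0\to\infty$ and then $x\to\infty$ gives
$$\limsup_{n_0\to\infty}\ \sup_N\ \mathbb P(M_1<\infty,\ L_{M_1}>z)\le da_z+C\phi(z)\log d.$$
As $z\to\infty$, the right side is asymptotic to $2\sqrt3\,\phi(0)\phi(z)\log z=(\sqrt3/\pi)e^{-z^2/2}\log z$. ∎

### B.4 Proof of Theorem 2: lower bounds

Rule (3.2) is order-blind. Let $W$ be a Brownian motion, let $\mathcal L$ be its functional from B.1, and let $\tau=\inf\{t\ge1:W_t\ge0\}$. This time is finite, and it is a continuous functional at almost every path. By Donsker's theorem and (3.1),
$$\liminf_{n_0\to\infty}\mathbb P(N<\infty,\ T_N>z)\ge\mathbb P(\mathcal L_\tau>z).$$

We use two standard facts (Revuz and Yor, 1999). Given $W_1=-x<0$, the time $\tau-1$ has density $x\phi_u(x)/u$ at $u$, where $\phi_u$ is the $N(0,u)$ density. Given also $\tau=t$, the process $-W$ on $[1,t]$ is the corresponding Doob transform of Brownian motion killed at zero. It has the law of the norm of a three-dimensional Brownian bridge from $(x,0,0)$ to the origin.

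It follows that, for $0<\Delta\le t-1$ and an event $A$ determined by $W$ on $[0,t-\Delta]$,
$$\mathbb P(A,\ \tau\in dt)=\phi_t(0)\,\mathbb E\Big[\frac{-W_{t-\Delta}}{\Delta}\,1_A\,1\{W<0\text{ on }[1,t-\Delta]\}\ \Big|\ W_t=0\Big]\,dt.\tag{B.6}$$
This is a form of the first-passage formula of Durbin (1985).

*The bound for every $z$.* Since $\mathcal L_1$ is independent of $W_1$, the event $\tau=1$ contributes $\tfrac12\bar\Phi(z)$. On $\tau=t>1$ we have $\mathcal L_t=-\sqrt{12}\,t^{-3/2}\int_0^tW_u\,du$. Replacing the norm of the three-dimensional bridge by its first coordinate can only reduce this quantity. So $\tau>1$ contributes at least
$$\int_1^\infty\frac{\phi_t(0)}{t-1}\,\mathbb E\big[-W_1\,1\{\mathcal L_t>z\}\mid W_t=0\big]\,dt=\sqrt3\,\phi(0)\phi(z)\int_1^\infty\frac{dt}{t^2}.$$
The equality holds because $\mathcal L_t$ is independent of $W_t$ and $\operatorname{Cov}(-W_1,\mathcal L_t)=\sqrt3(t-1)t^{-3/2}$. This proves the last assertion of the theorem.

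*The bound for large $z$.* Fix $0<\rho<\tfrac12$ and let $\eta=z^{-3/2}$. Let $b$ be a standard Brownian bridge, and put $U=\sqrt{12}\int_0^{1-\eta}b_u\,du$. On $\tau=t\ge2$ the path is negative on $[(1-\eta)t,t)$, so omitting that part of the integral reduces $\mathcal L_t$. Apply (B.6) with $\Delta=\eta t$ and $b_u=-W_{tu}/\sqrt t$ to get
$$\mathbb P(\mathcal L_\tau>z)\ge\phi(0)\int_2^{z^{2-\rho}}\mathbb E\Big[\frac{b_{1-\eta}}\eta\,1\{U>z\}\,1\{b>0\text{ on }[1/t,1-\eta]\}\Big]\frac{dt}t.\tag{B.7}$$

For $u\le1-\eta$ we have $\operatorname{Cov}(b_u,U)=\sqrt3\,u(1-u-\eta^2)$. Also $\operatorname{Var}U=1-O(\eta^2)$, so $\mathbb P(U>z)\sim\bar\Phi(z)$. We may therefore write
$$b_u=k(u)U+b_u^\circ,$$
where $b^\circ$ is independent of $U$ and $k(u)\sim\sqrt3\,u(1-u)$ uniformly on $(0,1-\eta]$.

The bridge is Hölder continuous of every order below $\tfrac12$, and $u(1-u)\ge z^{\rho-2}/2$ on $[z^{\rho-2},1-\eta]$. Hence the supremum of $|b_u^\circ|/\{zu(1-u)\}$ over this interval tends to zero in probability. By independence this remains true given $U>z$. So, with conditional probability tending to one,
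$$b_u\ge\{1-o(1)\}\sqrt3\,z\,u(1-u)\quad\text{throughout }[z^{\rho-2},1-\eta].$$

The expectation in (B.7) is therefore at least $\{1-o(1)\}\sqrt3\,z\bar\Phi(z)$, uniformly in $t$. Since $z\bar\Phi(z)\sim\phi(z)$,
$$\mathbb P(\mathcal L_\tau>z)\ge\{2-\rho-o(1)\}\sqrt3\,\phi(0)\phi(z)\log z.$$
Letting $\rho\downarrow0$ matches the upper bound. ∎

### B.5 Proof of Proposition 2

*Mann–Kendall.* Transform the $Y_i$ to uniform variables $U_i$, and write
$$\operatorname{sign}(U_j-U_i)=2(U_j-U_i)+R_{ij}.$$
The remainder $R_{ij}$ is bounded and has mean zero given either argument. So $\sum_{i<j\le n}R_{ij}$ is a martingale whose $n$th increment has variance $O(n)$, and by Kronecker's lemma it is almost surely $o(n^{3/2})$. As $\sigma_n\sim n^{3/2}/3$, (3.1) holds with $\psi(X_i)=\sqrt{12}(U_i-\tfrac12)$.

*Least squares.* Take $\psi$ to be the standardised variable. The $t$-statistic is $L_n$ multiplied by a factor tending to one, because the residual variance is strongly consistent.

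*GEV likelihood.* Let $\theta=(\mu,\sigma,\xi)$ have true value $\theta_0$. Put $y=\xi^{-1}\log\{1+\xi(x-\mu)/\sigma\}$, defined by continuity at $\xi=0$, and let $y_0$ be its value at $\theta_0$. The log density is $-\log\sigma-(1+\xi)y-e^{-y}$, and
$$\nabla_\theta y=-\Big(\frac{e^{-\xi y}}\sigma,\ \frac1\sigma\int_0^ye^{-\xi w}dw,\ \int_0^y(y-w)e^{-\xi w}dw\Big).\tag{B.8}$$
Define
$$b(x)=(1+|y_0|)^2(1+e^{-\xi_0y_0})(1+e^{-y_0}).$$
Under $\theta_0$ the variable $y_0$ is standard Gumbel. Since $\xi_0>-\tfrac12$, we have $\mathbb Eb(X_1)^q<\infty$ for some $q\in(2,3)$.

While $|y-y_0|\le1$ and $|\theta-\theta_0|\le c/b(x)$, the right side of (B.8) is $O(b)$. For small $c$, integration along a segment from $\theta_0$ therefore keeps $|y-y_0|\le1$, and so keeps $x$ within the support. Differentiating (B.8) shows that, on this ball, the $k$th derivatives of the log density are $O(b^k)$ for $k=1,2,3$.

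Write the location in year $i$ as $\mu+\beta c_{ni}$, with $c_{ni}=\sqrt3(2i-n-1)/n$. These weights and their squares are bounded and have bounded variation in $i$. Also $\sum_ic_{ni}=0$ and $\sum_ic_{ni}^2=n-1/n$. For $\xi_0>-\tfrac12$ the score has mean zero, the information identity holds, and the information matrix $\mathcal I$ is finite and nonsingular (Smith, 1985; Bücher and Segers, 2017).

Summation by parts, the law of the iterated logarithm and the Marcinkiewicz–Zygmund strong law now give the following, almost surely.

* The gradient of the log likelihood at $(\theta_0,0)$ is $O\{(n\log\log n)^{1/2}\}$.
* Its Hessian there is $-n\mathcal J+o(n^{2/q})$, where $\mathcal J=\operatorname{diag}(\mathcal I,\mathcal I_{\mu\mu})$.
* We have $\max_{i\le n}b(X_i)=o(n^{1/q})$ and $\sum_{i\le n}b(X_i)^3=o(n^{3/q})$.

Fix $0<\delta<\tfrac12-1/q$. Throughout the ball of radius $n^{-1/2+\delta}$ about $(\theta_0,0)$, the Hessian is then $-n\{\mathcal J+O(n^{-\delta})\}$. So for all large $n$ the log likelihood has a unique stationary point in this ball, which is a maximum, both with and without the constraint $\beta=0$.

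Let $\psi$ be the location score divided by $\mathcal I_{\mu\mu}^{1/2}$. Quadratic expansion gives $(n\mathcal I_{\mu\mu})^{1/2}\hat\beta=L_n+o(1)$, and shows that twice the log likelihood ratio is $L_n^2+o(1)$, almost surely. Both statistics therefore satisfy (3.1). ∎
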